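\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Var}{\operatorname{Var}}

\title{Totally-Ordered Multiple Knapsack Sets:\\ Expansion and Approximate Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiple knapsack set is totally ordered if the columns of its nonnegative constraint matrix form a chain. We give a fully polynomial randomized approximation scheme for the number of points of such a set. The number of constraints is part of the input, and the variables may have arbitrary upper bounds written in binary. For $n$ binary variables, we prove that the graph of the convex hull has edge expansion $\Omega(n^{-7})$ and that the single-flip random walk mixes in $O(n^9)$ steps, however many constraints there are. More generally, counting takes polynomial time when the columns can be partitioned into a fixed number $w$ of chains. For binary variables the walk then has relaxation time $O(n^{w+7})$, and the exponent cannot be lowered below $w$. Rapid mixing fails for sets that are merely closed under the dominance order, and optimization over totally-ordered sets is strongly NP-hard.
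\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about intersections of many knapsack constraints that agree on which items are heavy. A \emph{0-1 multiple knapsack set} has the form
\begin{equation}
\label{eq:K}
K=\{x\in\{0,1\}^n \mid Ax\le b\},\qquad A\in\Z_+^{m\times n},\quad b\in\Z_+^m .
\end{equation}
Del Pia, Linderoth and Zhu \cite{DLZ} call $K$ a \emph{totally-ordered multiple knapsack set (TOMKS)} if the columns of $A$ can be numbered so that $A_1\ge A_2\ge\dots\ge A_n$ componentwise. Their motivation is the scenario approximation of a chance constraint, in which $m$ grows with $n$. They derive the multi-cover inequalities for $\conv(K)$ and show that these need not be aggregation cuts. Thus ordered constraints interact in ways that no single knapsack relaxation captures.

Their work raises a basic question: how much of the good behavior of one knapsack survives when arbitrarily many ordered constraints are intersected? We answer it for three related properties, namely the expansion of the polytope, sampling, and counting. All three survive.

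For one constraint these properties have a long history. The \emph{flip graph} of $K$ joins two points of $K$ that differ in exactly one coordinate. It is a spanning subgraph of the graph of $\conv(K)$. The \emph{flip walk} picks a coordinate at random and flips it with probability $1/2$, provided that the result is feasible. After a subexponential counting algorithm of Dyer et al.\ \cite{DFKKPV}, Morris and Sinclair \cite{MS} proved that the walk mixes in $O(n^{9/2+\epsilon})$ steps when $m=1$. This gave the first fully polynomial randomized approximation scheme (FPRAS) for $|K|$. Dynamic programming later led to faster and to deterministic schemes \cite{Dyer,GKMSVV}, and recently to almost linear running time \cite{CMMZ,JPS}.

The results of \cite{MS,Dyer,GKMSVV} extend to every \emph{fixed} $m$, with polynomials whose degree grows with $m$. For unrestricted $m$ there is no FPRAS unless $\mathrm{NP}=\mathrm{RP}$, since \eqref{eq:K} includes the stable sets of a graph \cite{DFJ}. Other general methods require a relaxation that contains a large ball \cite{KV}, or a monotone set that fills a non-negligible fraction of the cube \cite{FF,CP}. A TOMKS need have neither property. To our knowledge, no polynomial bound for sampling or counting a TOMKS was known when $m$ is unbounded.

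We replace $m$ by a parameter of the column order. Partition $[n]$ into \emph{chains} $I_1,\dots,I_w$, that is, sets of items whose columns are pairwise comparable, and let
\[
\Lambda:=\prod_{c=1}^w\bigl(1+|I_c|\bigr)\le (1+n/w)^w .
\]
A partition with minimum $w$ can be found in polynomial time by bipartite matching. This minimum is the Dilworth number, which was used for a related covering problem in \cite{EKRS}. A TOMKS has $w=1$ and $\Lambda=n+1$. Our results hold for every $m$.

First, the flip graph of $K$, and hence the graph of $\conv(K)$, has edge expansion at least $1/(64n^6\Lambda)$, and the flip walk has relaxation time at most $64n^7\Lambda$ (Theorem~\ref{thm:mix}). For the flip graph and the walk, the dependence on $\Lambda$ is best possible up to a factor polynomial in $n$ (Example~\ref{ex:width}). For $m=1$ our exponent is worse than that of \cite{MS}. Our expansion bound is also weaker than the bound $1$ proposed for 0-1 polytopes by Mihail and Vazirani; see \cite{GT} for that line of work.

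Second, the number of points of
\[
\{x\in\Z^n\mid 0\le x\le u,\ Ax\le b\}
\]
can be estimated within a factor $1\pm\epsilon$ by a randomized algorithm whose running time is polynomial in the binary input size, $\Lambda$ and $1/\epsilon$ (Theorem~\ref{thm:int}). For totally-ordered columns this is an FPRAS.

Third, for a 0-1 TOMKS we can also count with polynomially bounded product weights (Theorem~\ref{thm:count}), and count the solutions of any prescribed cardinality (Theorem~\ref{thm:slice}). The bound on the weights cannot be dropped unless $\mathrm{NP}=\mathrm{RP}$ (Proposition~\ref{prop:hard}).

The proofs use the convexity of the relaxation together with the order. The dominance property behind the multi-cover inequalities is not sufficient on its own (Example~\ref{ex:shift}). We travel from a point $x$ to a point $y$ by interpolating their partial sums and rounding down. Every point $z$ on the way is feasible, and its complement $x+y-z$ is nearly feasible. The classical canonical path argument \cite{JS,MS} would now recover $(x,y)$ from $z$ and its complement. Here this is impossible: at the midpoint, both depend only on $x+y$. We therefore draw $(x,y)$ from a Knothe coupling and apply a discrete Brunn--Minkowski inequality. Inequalities of this type are due to Ahlswede and Daykin \cite{AD}, Klartag and Lehec \cite{KL}, and Halikias, Klartag and Slomka \cite{HKS}. Their proofs by monotone couplings are due to Gozlan et al.\ \cite{GRST} and Slomka \cite{Slomka}. We prove the variant that we need.

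Section~\ref{sec:rules} introduces exchange rules and turns them into Poincar\'e inequalities. Section~\ref{sec:exp} constructs the paths, proves the expansion theorem, and gives examples that delimit it. Section~\ref{sec:count} treats counting for binary variables, and Section~\ref{sec:int} treats general integer variables.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $t^+=\max(t,0)$ and $x(S)=\sum_{j\in S}x_j$. The $j$-th unit vector is $e^j$, and $\mathbf 1$ is the all-ones vector. The \emph{edge expansion} of a graph is the minimum, over nonempty sets $S$ containing at most half of the vertices, of the number of edges leaving $S$ divided by $|S|$. Distance between distributions is total variation distance. A randomized algorithm \emph{estimates} a number if, given $\epsilon\in(0,1)$, it returns that number up to a factor $1\pm\epsilon$ with probability at least $3/4$.

\section{Partial Sums and Exchange Rules}
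\label{sec:rules}

Throughout, we number the items so that every chain is an interval of $[n]$ along which the columns are nonincreasing. For $x\in\R^n$ and $j\in I_c$, define the \emph{partial sum}
\[
p_j(x):=\sum_{i\in I_c,\ i\le j}x_i .
\]
Let $j^-:=j-1$ if $j$ is not the first item of its chain. If it is the first, every quantity indexed by $j^-$ is taken to be $0$. Thus $x_j=p_j(x)-p_{j^-}(x)$.

Put $\Delta_j:=A_j$ if $j$ is the last item of its chain, and $\Delta_j:=A_j-A_{j+1}$ otherwise. Summation by parts gives
\begin{equation}
\label{eq:abel}
Ax=\sum_{j=1}^n p_j(x)\,\Delta_j,\qquad \Delta_j\ge0 .
\end{equation}
Let $U$ be the set of 0-1 vectors with at most one nonzero entry in each chain, so that $|U|=\Lambda$. Part (b) of the next lemma is the familiar repair by deleting a heaviest item \cite{Dyer}. Because of the order, one deletion per chain serves all constraints.

\begin{lemma}
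\label{lem:repair}
Let $x\in\Z^n_+$ and $v\in\R^n_+$.
\begin{itemize}
\item[(a)] If $p(x)\le p(v)$, then $Ax\le Av$.
\item[(b)] If $p(x)\le p(v)+\mathbf 1$, then $A(x-a)\le Av$ for some $a\in U$ with $a\le x$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:abel}. For (b), let $a$ select the first nonzero coordinate of $x$ in each chain that has one. Then $p_j(x-a)=(p_j(x)-1)^+\le p_j(v)$ for all $j$, and (a) applies.
\end{proof}

In the rest of this section, $B=\{x\in\Z^n\mid 0\le x\le u\}$ is a finite box.

\begin{definition}[Exchange rule]
A \emph{profile} is a function $\theta:\Z\to\Z$ with $\theta(0)=0$ and $\theta(d+1)-\theta(d)\in\{0,1\}$ for all $d$. An \emph{exchange rule} is a map $\rho:B\times B\to B$ of the form
\[
\rho(x,y)_j=x_j+\theta^j(y_j-x_j),
\]
where the profile $\theta^j$ may depend on $(x_i,y_i)_{i<j}$. Its \emph{complement} is $\bar\rho(x,y):=x+y-\rho(x,y)$.
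\end{definition}

Both $\rho(x,y)_j$ and $\bar\rho(x,y)_j$ lie between $x_j$ and $y_j$. For $B=\{0,1\}^n$, the exchange rules are exactly the maps into $B$ whose $j$-th coordinate depends only on $(x_i,y_i)_{i\le j}$ and equals $x_j$ whenever $x_j=y_j$.

\begin{example}
Consider the TOMKS of \cite[Example~1]{DLZ}, with constraints $(19,11,5,4,2)^Tx\le31$ and $(16,10,7,5,3)^Tx\le30$. The points $x=(1,1,0,0,0)$ and $y=(0,1,1,1,1)$ are feasible. The formula $p(z)=\lfloor (p(x)+p(y))/2\rfloor$ defines an exchange rule, and it returns the feasible point $z=(0,1,1,0,1)$. The complement $(1,1,0,1,0)$ is infeasible, but deleting its first item makes it feasible.
\hfill$\diamond$
\end{example}

The next lemma is a variant of the inequalities in \cite{GRST,HKS,Slomka}. What matters for us is that a single coupling works for all rules.

\begin{lemma}
\label{lem:coupling}
Let $\mu$ and $\nu$ be probability distributions on $B$. There is a coupling $(X,Y)$ of $\mu$ and $\nu$ such that, for every exchange rule $\rho$ and all $g,h:B\to\R_+$,
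\[
\E\sqrt{\frac{g(\rho(X,Y))\,h(\bar\rho(X,Y))}{\mu(X)\,\nu(Y)}}
\le\sqrt{\sum_{z\in B}g(z)\sum_{z\in B}h(z)} .
\]
\end{lemma}

\begin{proof}
First let $n=1$. Split $[0,1)$ into consecutive half-open intervals of lengths $\mu(0),\dots,\mu(u)$. Let $F$ map the interval of each $k$ with $\mu(k)>0$ affinely and increasingly onto $[k,k+1)$. Define $G$ from $\nu$ in the same way. Evaluate $F$ and $G$ at one uniformly random point of $[0,1)$, and put $X=\lfloor F\rfloor$ and $Y=\lfloor G\rfloor$. This is a coupling, and $F'=1/\mu(X)$ and $G'=1/\nu(Y)$ except at finitely many points.

Let $\theta$ be the profile of $\rho$, extended to $\R$ by linear interpolation. Put
\[
Z=X+\theta(Y-X),\quad \bar Z=Y-\theta(Y-X),\quad R=F+\theta(G-F),\quad S=G-\theta(G-F).
\]
The slopes of $\theta$ are $0$ and $1$, so $R$ and $S$ are nondecreasing in each of $F$ and $G$. Hence they are nondecreasing on $[0,1)$.

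Let $\alpha=F-X$ and $\beta=G-Y$. Since $|\beta-\alpha|<1$, we have $\theta(G-F)=\theta(Y-X)+\sigma(\beta-\alpha)$ for some $\sigma\in\{0,1\}$. Therefore $(R,S)$ equals either $(Z+\alpha,\bar Z+\beta)$ or $(Z+\beta,\bar Z+\alpha)$. In particular, $\lfloor R\rfloor=Z$ and $\lfloor S\rfloor=\bar Z$. Moreover, $[0,1)$ splits into finitely many intervals on which $X$, $Y$ and $\sigma$ are constant, and on each of them $R'S'=F'G'$. By the Cauchy--Schwarz inequality, the expectation in the statement satisfies
\[
\int_0^1\sqrt{g(\lfloor R\rfloor)R'\;h(\lfloor S\rfloor)S'}
\le\Bigl(\int_0^1 g(\lfloor R\rfloor)R'\Bigr)^{1/2}\Bigl(\int_0^1 h(\lfloor S\rfloor)S'\Bigr)^{1/2}.
\]
As $R$ and $S$ are nondecreasing and piecewise affine, the last two integrals are at most $\sum g$ and $\sum h$.

For $n>1$, couple the first marginals $\mu_1,\nu_1$ as above. Given $(X_1,Y_1)$, couple the two conditional distributions by induction. This construction does not involve $\rho$, $g$ or $h$. Once $(X_1,Y_1)$ is fixed, so are the first coordinates $Z_1,\bar Z_1$ of $\rho$ and $\bar\rho$, and $\rho$ acts as an exchange rule on the other coordinates. Let $g_1(k)$ and $h_1(k)$ be the sums of $g$ and $h$ over the points with first coordinate $k$. By induction, the conditional expectation given $(X_1,Y_1)$ is at most
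\[
\sqrt{g_1(Z_1)h_1(\bar Z_1)/(\mu_1(X_1)\nu_1(Y_1))}.
\]
The case $n=1$ completes the proof.
\end{proof}

Let $\pi$ be a distribution on $B$ with support $\Omega$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. The \emph{heat-bath chain} of $\pi$ picks $j\in[n]$ uniformly and resamples $x_j$ from $\pi$ conditioned on the other coordinates. If $E_j$ denotes the corresponding conditional expectation, the chain has Dirichlet form
\[
\cE(f)=\frac1n\sum_{j=1}^n\|f-E_jf\|^2 .
\]
Its \emph{relaxation time} $\tau$ is the least constant such that $\Var_\pi f\le\tau\,\cE(f)$ for all $f$. The transition operator is an average of orthogonal projections, so its eigenvalues are nonnegative. Hence the chain started at $x\in\Omega$ is within distance $\epsilon$ of $\pi$ after any number of steps that is at least
\begin{equation}
\label{eq:mix}
\tau\,\ln\frac1{\epsilon\,\pi(x)} ;
\end{equation}
see \cite[Chapter~12]{LP}. Call $\varphi:\Omega\to\R_+$ \emph{admissible} if $\pi(\varphi=0)\ge1/2$.

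\begin{observation}
\label{obs:median}
Let $D(f)=\sum_{x,y\in\Omega}c_{xy}(f(x)-f(y))^2$ with all $c_{xy}\ge0$; the form $\cE$ is an example. If $\|\varphi\|^2\le C\,D(\varphi)$ for all admissible $\varphi$, then $\Var_\pi f\le C\,D(f)$ for all $f$.
\end{observation}

Indeed, after subtracting a median from $f$, both $f^+$ and $(-f)^+$ are admissible. We have $\Var_\pi f\le\|f^+\|^2+\|(-f)^+\|^2$ and $D(f^+)+D((-f)^+)\le D(f)$.

\begin{lemma}
\label{lem:criterion}
Let $\rho_1,\dots,\rho_L$ be exchange rules, and let $h:B\to\R_+$ satisfy $\sum_z h(z)\le H$. Suppose that
\begin{equation}
\label{eq:hyp1}
\pi(x)\pi(y)\le\pi(\rho_k(x,y))\,h(\bar\rho_k(x,y))\qquad\forall x,y\in\Omega,\ k\in[L].
\end{equation}
Let $\varphi$ be admissible, and let $G_1,\dots,G_L:\Omega\to\R_+$ satisfy
\begin{equation}
\label{eq:hyp2}
|\varphi(x)-\varphi(y)|\le\sum_{k=1}^LG_k(\rho_k(x,y))\qquad\forall x,y\in\Omega .
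\end{equation}
Then $\|\varphi\|\le\sqrt{2H}\,\sum_{k=1}^L\|G_k\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyp1}, every $\rho_k$ maps $\Omega\times\Omega$ into $\Omega$. Assume $\varphi\not\equiv0$. Let $\mu=\pi\varphi^2/\|\varphi\|^2$, let $\nu$ be $\pi$ conditioned on $\varphi=0$, and let $(X,Y)$ be the coupling of Lemma~\ref{lem:coupling}. Write $Z_k=\rho_k(X,Y)$ and $\bar Z_k=\bar\rho_k(X,Y)$. Let $g=\pi G_k^2$ on $\Omega$ and $g=0$ elsewhere. Since $\nu\le2\pi$, inequality \eqref{eq:hyp1} gives
\[
\frac{g(Z_k)h(\bar Z_k)}{\mu(X)\nu(Y)}\ge\frac{G_k(Z_k)^2\,\|\varphi\|^2}{2\varphi(X)^2}.
\]
Lemma~\ref{lem:coupling} now yields $\E[G_k(Z_k)/\varphi(X)]\le\sqrt{2H}\,\|G_k\|/\|\varphi\|$. Since $\varphi(Y)=0$, inequality \eqref{eq:hyp2} says that $\sum_kG_k(Z_k)/\varphi(X)\ge1$. Taking expectations gives the claim.
\end{proof}

\section{Expansion of 0-1 Multiple Knapsack Sets}
\label{sec:exp}

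In this section $B=\{0,1\}^n$ and $K$ is given by \eqref{eq:K}. We first deform the zero profile into the identity, one value at a time, while staying just below a line through the origin.

\begin{lemma}
\label{lem:profiles}
Let $M=n(n+1)$. There are profiles $\theta_0,\dots,\theta_M$ and numbers $t_1,\dots,t_M\in[0,1]$ with the following properties on $\{-n,\dots,n\}$.
\begin{itemize}
\item[(a)] $\theta_0(d)=0$ and $\theta_M(d)=d$.
\item[(b)] For $i\in[M]$, the profiles $\theta_{i-1}$ and $\theta_i$ differ at exactly one point $d_i\ne0$, and there by $1$.
\item[(c)] For $i\in[M]$ and $\theta\in\{\theta_{i-1},\theta_i\}$, we have $t_id-1\le\theta(d)\le t_id$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from $\theta=0$. For $1\le d\le n$, schedule an increase of $\theta(d)$ by $1$ at each of the times $1/d,2/d,\dots,1$. Also schedule a decrease of $\theta(-d)$ by $1$ at each of the times $0,1/d,\dots,(d-1)/d$. Execute these $M$ events in order of time, breaking ties by increasing argument of $\theta$. Let $t_i$ be the time of the $i$-th event, and let $\theta_i$ be the function after it, extended by constants beyond $\pm n$. Properties (a) and (b) are clear.

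Just before or just after an event at time $t$, all events with smaller time have been executed, and none with larger time. For $d\ge1$, the number of increases of $\theta(d)$ so far is therefore between $td-1$ and $td$. The number of decreases of $\theta(-d)$ is between $td$ and $td+1$. This proves (c).

It remains to check that these functions are profiles. If $0<t<1$, then (c) puts the integer $\theta(d+1)-\theta(d)$ in $[t-1,t+1]$, so it is $0$ or $1$. If $t=0$, then $\theta$ is $-1$ on an initial segment of the negative arguments and $0$ elsewhere. If $t=1$, then $\theta(d)=d$ up to some nonnegative argument and $\theta(d)=d-1$ beyond it. In both cases the increments are $0$ or $1$.
\end{proof}

\begin{proposition}
\label{prop:path}
Let $N=n^2(n+1)$. There are exchange rules $\rho_0,\dots,\rho_N$ such that, for all $x,y\in K$, the points $z^k=\rho_k(x,y)$ satisfy:
\begin{itemize}
\item[(i)] $z^0=x$ and $z^N=y$;
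\item[(ii)] $z^k\in K$ and $x+y-z^k\in K+U$;
\item[(iii)] each of $z^{k-1}$ and $z^k$ exceeds the other in at most one coordinate.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $i\in[M]$ and $l\in\{0,\dots,n\}$. Given $x,y\in\{0,1\}^n$, let $\delta=p(y)-p(x)$. A \emph{run} is a maximal interval of indices, contained in one chain, on which $\delta_j=d_i$. Put
\[
r_j=\begin{cases}\theta_i(\delta_j)&\text{if $j$ lies in a run whose first index is at most $l$},\\ \theta_{i-1}(\delta_j)&\text{otherwise},\end{cases}
\]
and define $z=\rho^{i,l}(x,y)$ by $p(z)=p(x)+r$.

We check that $\rho^{i,l}$ is an exchange rule. The number $r_j$ depends only on the first $j$ coordinates of $x$ and $y$. The two profiles agree at every argument other than $d_i$. If both $j^-$ and $j$ lie in runs, they lie in the same run. Hence there is a single $\theta\in\{\theta_{i-1},\theta_i\}$ with $r_{j^-}=\theta(\delta_{j^-})$ and $r_j=\theta(\delta_j)$. Consequently
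\[
z_j=x_j+\theta(\delta_{j^-}+y_j-x_j)-\theta(\delta_{j^-}).
\]
This value lies in $\{0,1\}$, and it equals $x_j$ if $x_j=y_j$.

List the rules in lexicographic order of $(i,l)$, and identify $\rho^{i,n}$ with the equal rule $\rho^{i+1,0}$. The list has $Mn+1=N+1$ members. Property (i) follows from Lemma~\ref{lem:profiles}(a).

For (ii), let $x,y\in K$ and $t=t_i$. The points $v=(1-t)x+ty$ and $\bar v=tx+(1-t)y$ satisfy $Av\le b$ and $A\bar v\le b$. Lemma~\ref{lem:profiles}(c) gives $t\delta-\mathbf 1\le r\le t\delta$, and so
\[
p(z)\le p(v),\qquad p(x+y-z)=p(y)-r\le p(\bar v)+\mathbf 1 .
\]
Now (ii) follows from Lemma~\ref{lem:repair}.

For (iii), compare $\rho^{i,l-1}(x,y)$ with $\rho^{i,l}(x,y)$. They are equal unless a run $\{l,\dots,l'\}$ starts at $l$. In that case the partial sums change by the same $\sigma\in\{-1,1\}$ on this run, and nowhere else. Thus $z_l$ changes by $\sigma$, and $z_{l'+1}$ changes by $-\sigma$ if $l'$ is not the last item of its chain. No other coordinate changes.
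\end{proof}

We prove the expansion theorem for weighted points. Given $\lambda_1,\dots,\lambda_n>0$, let
\[
\omega(x)=\prod_{j}\lambda_j^{x_j},\qquad \omega(S)=\sum_{x\in S}\omega(x),\qquad
\Lambda_\lambda:=\omega(U)=\prod_{c=1}^w\Bigl(1+\sum_{j\in I_c}\lambda_j\Bigr).
\]
Let $\pi_\lambda$ be the distribution on $K$ proportional to $\omega$. For $\lambda=\mathbf 1$ we have $\Lambda_\lambda=\Lambda$, and the heat-bath chain of $\pi_\lambda$ is the flip walk.

\begin{theorem}
\label{thm:mix}
Let $K$ be a 0-1 multiple knapsack set with any number of constraints, whose items are partitioned into chains $I_1,\dots,I_w$. The heat-bath chain of $\pi_\lambda$ has relaxation time at most $32(1+\max_j\lambda_j)\,n^7\Lambda_\lambda$. Moreover:
\begin{itemize}
\item[(a)] the flip graph of $K$ and the graph of $\conv(K)$ have edge expansion at least $1/(64n^6\Lambda)$;
\item[(b)] the flip walk has relaxation time at most $64n^7\Lambda$, and from every starting point it is within distance $\epsilon$ of uniform after $\lceil64n^7\Lambda(n+\ln(1/\epsilon))\rceil$ steps.
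\end{itemize}
For a TOMKS these bounds hold with $\Lambda=n+1$.
\end{theorem}

\begin{proof}
Write $\pi=\pi_\lambda$. Since $K$ is closed under deleting items, we may define
\[
D(f)=\sum_{x\in K}\pi(x)\sum_{j:\,x_j=1}\bigl(f(x)-f(x-e^j)\bigr)^2 .
\]
We claim that
\begin{equation}
\label{eq:poincare}
\Var_\pi f\le32n^6\Lambda_\lambda\,D(f)\qquad\text{for all } f:K\to\R.
\end{equation}

Let $h(z)=\omega(z)/\omega(K)$ for $z\in(K+U)\cap\{0,1\}^n$, and let $h(z)=0$ otherwise. Then $\sum h\le\Lambda_\lambda$. If $z+\bar z=x+y$, then $\omega(z)\omega(\bar z)=\omega(x)\omega(y)$. By Proposition~\ref{prop:path}(ii), each $\rho_k$ therefore satisfies \eqref{eq:hyp1} with equality.

Let $\varphi$ be admissible. Put $G(z)=\max_{j:z_j=1}|\varphi(z)-\varphi(z-e^j)|$, with $G(0)=0$. Then $\|G\|^2\le D(\varphi)$. By Proposition~\ref{prop:path}(iii), the coordinatewise minimum of $z^{k-1}$ and $z^k$ is obtained from either point by deleting at most one item. Hence
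\[
|\varphi(x)-\varphi(y)|\le\sum_{k=1}^N\bigl(G(z^{k-1})+G(z^k)\bigr).
\]
This is \eqref{eq:hyp2} for a list of $2N$ rules. Lemma~\ref{lem:criterion} gives $\|\varphi\|^2\le8N^2\Lambda_\lambda D(\varphi)$. Since $N\le2n^3$, Observation~\ref{obs:median} proves \eqref{eq:poincare}.

A direct computation on each pair $\{x-e^j,x\}$ gives
\[
\|f-E_jf\|^2=\frac1{1+\lambda_j}\sum_{x\in K:\,x_j=1}\pi(x)\bigl(f(x)-f(x-e^j)\bigr)^2 .
\]
Thus $D(f)\le n(1+\max_j\lambda_j)\cE(f)$, and the bound on the relaxation time follows. Taking $\lambda=\mathbf 1$ and using \eqref{eq:mix} with $\pi(x)\ge2^{-n}$ gives (b).

For (a), take $\lambda=\mathbf 1$ and let $f$ be the indicator of a set $S\subseteq K$ with $|S|\le|K|/2$. Then $|K|\Var_\pi f\ge|S|/2$, while $|K|D(f)$ is the number of flip edges leaving $S$. So \eqref{eq:poincare} gives the bound for the flip graph. Every flip edge is an edge of the cube contained in $\conv(K)$, and hence an edge of $\conv(K)$.
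\end{proof}

\subsection{Illustrative examples}

Our first example shows that $\Lambda$ is the right parameter for the flip walk.

\begin{example}
\label{ex:width}
Let $w\ge2$. Take sets $I_1,\dots,I_{w-1}$ of $r$ items each and a set $I_w$ of $s$ items, where $s$ is the least integer with $2^s>(r+1)^{w-1}$. Impose
\[
s\,x(I_c)+x(I_w)\le s\qquad\text{for } c=1,\dots,w-1 .
\]
Columns in the same set are equal, so the sets are chains and $\Lambda=(r+1)^{w-1}(s+1)$. The set $S=\{x\in K\mid x(I_w)=0\}$ has $(r+1)^{w-1}$ points, and $K\setminus S$ has $2^s-1\ge|S|$ points. Only $s$ flip edges leave $S$, all of them at the origin. So the flip graph has edge expansion at most $s(s+1)/\Lambda$. The indicator of $S$ shows that the relaxation time is at least
\[
n|S|/s\ge\Lambda/(n+1).
\]
For fixed $w$ and $r\to\infty$, the left side is $\Omega(n^w/\log n)$, while Theorem~\ref{thm:mix} gives $O(n^{w+7})$.
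\hfill$\diamond$
\end{example}

In the terminology of \cite{DLZ}, a set $T$ \emph{dominates} a set $C$ if there is an injection $f:C\to T$ with $f(i)\le i$ for all $i\in C$. In a TOMKS, a set that dominates a cover (an infeasible set) is again a cover. This property alone makes the multi-cover inequalities valid. It does not imply rapid mixing, even when a single cover generates all the others.

\begin{example}
\label{ex:shift}
Let $n=8k$ and $C=\{4k\}\cup\{7k+1,\dots,8k\}$. A set dominates $C$ exactly when it meets $[4k]$ and has more than $k$ elements. The incidence vectors of all other sets form $F=F_1\cup F_2$, where
\[
F_1=\{x\in\{0,1\}^n\mid x([4k])=0\},\qquad F_2=\{x\in\{0,1\}^n\mid x([n])\le k\}.
\]
We have $|F_1|=16^k$. The usual entropy estimates for binomial coefficients give $|F_2|\ge20^k/(8k+1)$ and $|F_1\cap F_2|\le(256/27)^k$. In particular, $|F_1|\le|F|/2$ for large $k$. Every flip edge that leaves $F_1$ starts in $F_1\cap F_2$ and adds an item of $[4k]$. Hence the flip graph of $F$ has edge expansion at most $4k(16/27)^k$.
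\hfill$\diamond$
\end{example}

\section{Counting Problem}
\label{sec:count}

We use the standard reduction from counting to sampling \cite{JVV} in the following form.

\begin{observation}
\label{obs:jvv}
Let $\{0\}=K^0\subseteq K^1\subseteq\dots\subseteq K^R$ be finite sets with positive weights $\omega$, where $\omega(0)=1$ and $\omega(K^{i-1})\ge\kappa\,\omega(K^i)$ for all $i$. Then $\omega(K^R)$ can be estimated from $O(R^2\kappa^{-1}\epsilon^{-2}\log(2R))$ independent samples from each $K^i$, drawn within distance $\epsilon\kappa/(8R)$ of the distribution proportional to $\omega$.
\end{observation}

To see this, record how often the samples from $K^i$ fall in $K^{i-1}$. By the Chernoff bound, with probability at least $3/4$ every frequency is within a factor $1\pm\epsilon/(3R)$ of $\omega(K^{i-1})/\omega(K^i)$. The product of the reciprocals is then the required estimate.

\begin{theorem}
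\label{thm:count}
Let $K$ be a 0-1 multiple knapsack set with a given chain partition, and let $\lambda$ be positive and rational. One can estimate $\omega(K)$, and sample within distance $\epsilon$ of $\pi_\lambda$, in time polynomial in $n$, $\Lambda_\lambda$, $1/\epsilon$ and the encoding length of $\lambda$. The set $K$ is accessed only through membership tests, each counted as one step.
\end{theorem}

\begin{proof}
To sample, run the heat-bath chain from the origin. Each step needs at most one membership test. We have $1+\lambda_j\le\Lambda_\lambda$ for all $j$, and so $\pi_\lambda(0)\ge\Lambda_\lambda^{-n}$. By Theorem~\ref{thm:mix} and \eqref{eq:mix}, polynomially many steps suffice.

To count, let $K^i=\{x\in K\mid x_{i+1}=\dots=x_n=0\}$. This is a multiple knapsack set on the first $i$ items, and the induced chain partition has parameter at most $\Lambda_\lambda$. Deleting item $i$ shows that $\omega(K^i)\le(1+\lambda_i)\,\omega(K^{i-1})$. Apply Observation~\ref{obs:jvv} with $\kappa=1/\Lambda_\lambda$.
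\end{proof}

For instance, suppose that the columns of $A$ form a chain, and that $\xi_1,\dots,\xi_n$ are independent Bernoulli variables with rational means $q_j\in(0,1)$. With $\lambda_j=q_j/(1-q_j)$ we have $\mathbb P\{A\xi\le b\}=\omega(K)\prod_j(1-q_j)$. This joint probability can therefore be estimated, however small it is, in time polynomial in the input size, $1/\epsilon$ and $1/(1-\max_jq_j)$.

Theorem~\ref{thm:count} allows exponentially many constraints. The next proof makes use of this freedom.

\begin{theorem}
\label{thm:slice}
Given a 0-1 TOMKS $K$ and $k\in[n]$, let $K_k=\{x\in K\mid x([n])=k\}$. One can estimate $|K_k|$ in time polynomial in the input size and $1/\epsilon$. If $K_k\neq\emptyset$, one can sample within distance $\epsilon$ of the uniform distribution on $K_k$ in the same time.
\end{theorem}

\begin{proof}
For $x\in\{0,1\}^n$ with $x([n])\le k$, obtain $\hat x$ by changing the last $k-x([n])$ zeros of $x$ to ones. Then $p_j(\hat x)=\max\{p_j(x),\,k-n+j\}$ for all $j$. By Lemma~\ref{lem:repair}(a), $K_k$ is nonempty exactly when $\hat0\in K$, and we assume this. Define
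\[
K'=\{x\in\{0,1\}^n\mid x([n])\le k,\ \hat x\in K\}.
\]
By \eqref{eq:abel}, $K'$ is described by $x([n])\le k$ and
\[
\sum_{j\in J}p_j(x)\Delta_j\le b-\sum_{j\notin J}(k-n+j)\Delta_j\qquad\forall J\subseteq[n].
\]
Every row has nonnegative and nonincreasing integer coefficients. The right-hand sides are nonnegative because $0\in K'$. So $K'$ is a TOMKS, and membership in $K'$ can be tested in polynomial time.

We have $K_k\subseteq K'$, and every $x\in K'$ satisfies $x\le\hat x\in K_k$. Give every item the weight $\lambda_j=n$. Then $\Lambda_\lambda=1+n^2$ and
\[
\omega(K')\le(n+1)^k|K_k|\le 3n^k|K_k|=3\,\omega(K_k).
\]
Hence a sample from the weighted distribution on $K'$ lies in $K_k$ with probability at least $1/3$, and is uniform on $K_k$ conditioned on that event. Apply Theorem~\ref{thm:count} to $K'$. Rejection gives the sampler. The acceptance frequency times the estimate of $\omega(K')/n^k$ gives the estimate of $|K_k|$.
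\end{proof}

The running time in Theorem~\ref{thm:count} depends on the magnitude of the weights. Some such dependence is unavoidable.

\begin{proposition}
\label{prop:hard}
Maximizing a linear function over a 0-1 TOMKS is strongly NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm approximates $\omega(K)$ within a factor $2$, for all TOMKS and all positive integer weights, in time polynomial in the binary input size.
\end{proposition}

\begin{proof}
Given a graph on $[k]$ with stability number $\alpha$, take $n=2k$ and a single chain. Impose
\[
p_{2i}(x)\le i\quad\forall i\in[k],\qquad p_{2i-1}(x)+p_{2l-1}(x)\le i+l-1\quad\text{for every edge }\{i,l\}.
\]
These constraints define a TOMKS. Let
\[
c^Tx=\sum_{i=1}^k\bigl((k+1)p_{2i}(x)+p_{2i-1}(x)\bigr),\qquad c_0=\sum_{i=1}^k\bigl((k+1)i+i-1\bigr).
\]
The entries of $c$ are positive integers of size $O(k^2)$.

Suppose that $p_{2i}(x)=i$ for all $i$. Then $p_{2i-1}(x)=i-1+x_{2i-1}$. Such a point is feasible exactly when $\{i\mid x_{2i-1}=1\}$ is stable, and its value is $c_0$ plus the size of this set. Any other feasible point has $p_{2i}(x)\le i-1$ for some $i$, and $p_{2l-1}(x)\le l$ for all $l$. Its value is at most $c_0+k-(k+1)$. So the optimum is $c_0+\alpha$, which proves the first claim.

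For $\lambda_j=2^{(n+3)c_j}$ we have $1\le\omega(K)/2^{(n+3)(c_0+\alpha)}\le2^n$. An approximation of $\omega(K)$ within a factor $2$ therefore determines $\alpha$.
\end{proof}

\section{General Integer Variables}
\label{sec:int}

We now consider
\begin{equation}
\label{eq:Kint}
K=\{x\in B\mid Ax\le b\},\qquad B=\{x\in\Z^n\mid0\le x\le u\},
\end{equation}
where $A$, $b$ and $u$ are nonnegative and integral. By decreasing $u$ without changing $K$, we may assume that $u_jA_j\le b$ for all $j$. Thus $Au\le nb$.

Paths with unit steps would now be exponentially long, so we use longer steps that may leave $K$. To accommodate them, we replace the constraints by a penalty, as Applegate and Kannan \cite{AK} did for convex bodies. Put $\eta=1/(2n)$, and let $K(\beta)=\{x\in B\mid Ax\le\beta b\}$.

\begin{lemma}
\label{lem:growth}
For every $\beta\ge1$, we have $|K((1+\eta)\beta)|\le2\Lambda\,|K(\beta)|$.
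\end{lemma}

\begin{proof}
For $\zeta\in[0,1)$, let $\psi(k)=\lfloor(1-\eta)k+\zeta\rfloor$, which is a profile. Given $x\in K((1+\eta)\beta)$, define $x'$ by $p_j(x')=\psi(p_j(x))$. Then $0\le x'\le x$ and $p(x')\le p((1-\eta)x)+\mathbf 1$. Since $(1-\eta)Ax\le\beta b$, Lemma~\ref{lem:repair}(b) gives $x'\in K(\beta)+U$.

Call an integer $k$ \emph{bad} if $\psi(k)=\psi(k+1)$. The map $\psi$ is injective on the integers that are not bad. If $\zeta$ is uniformly random, each $k$ is bad with probability $\eta$. So a given $x$ has a bad partial sum with probability at most $n\eta=1/2$. For some $\zeta$, at least half of the points of $K((1+\eta)\beta)$ therefore have no bad partial sum. On these points the map $x\mapsto x'$ is injective, and its image has at most $\Lambda|K(\beta)|$ elements.
\end{proof}

\begin{definition}[Level]
For $x\in\R^n_+$ and real $s\ge0$, let
\[
L(x,s)=\sum_{j=1}^n(p_j(x)-s)^+\Delta_j .
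\]
The \emph{level} $\ell(x)$ of $x\in B$ is the least integer $s\ge0$ with $L(x,s)\le(1+\eta s)b$.
\end{definition}

Each component of $L$ is jointly convex in $(x,s)$, nondecreasing in $x$, and nonincreasing in $s$. By \eqref{eq:abel}, the points of level $0$ are exactly those of $K$. Since $Au\le nb$, all levels are at most $2n^2$. Put $\gamma=1/(4\Lambda^2)$, and let $\pi$ be the distribution on $B$ proportional to $\gamma^{\ell(x)}$.

\begin{lemma}
\label{lem:soft}
We have $\pi(K)\ge1/2$, and the heat-bath chain of $\pi$ has relaxation time at most $2^{13}n^6\Lambda^{10}$.
\end{lemma}

\begin{proof}
Let $\ell(x)=s$. Remove from $x$ the first $s$ units in each chain, or all units of a chain that has fewer. The resulting point has partial sums $(p_j(x)-s)^+$, so it lies in $K(1+\eta s)$. The removed vector is a sum of $s$ members of $U$. Since $1+\eta s\le(1+\eta)^s$, Lemma~\ref{lem:growth} shows that at most $\Lambda^s(2\Lambda)^s|K|$ points have level $s$. Hence $\sum_{x\in B}\gamma^{\ell(x)}\le|K|\sum_{s\ge0}2^{-s}=2|K|$, and $\pi(K)\ge1/2$.

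Next we construct exchange rules. Let $T=n^2$ and $\delta=p(y)-p(x)$. For $q=0,\dots,T$, define $z^q$ by
\[
p_j(z^q)=p_j(x)+\lfloor q\delta_j/T\rfloor .
\]
This is an exchange rule, with profiles $\theta^j(d)=\lfloor q(\delta_{j^-}+d)/T\rfloor-\lfloor q\delta_{j^-}/T\rfloor$. We have $z^0=x$ and $z^T=y$. For $0\le q<T$ and $0\le l\le n$, let $\rho^{q,l}(x,y)$ take its first $l$ coordinates from $z^{q+1}$ and the others from $z^q$. This is again an exchange rule.

Write $z=\rho^{q,l}(x,y)$ and $\bar z=x+y-z$. We claim that
\begin{equation}
\label{eq:levels}
\ell(z)+\ell(\bar z)\le\ell(x)+\ell(y)+5 .
\end{equation}
Let $v^q=x+(q/T)(y-x)$, and let $v$ take its first $l$ coordinates from $v^{q+1}$ and the others from $v^q$. The errors $\varepsilon^q_j=p_j(z^q)-p_j(v^q)$ lie in $(-1,0]$. The difference $p_j(z)-p_j(v)$ equals one of
\[
\varepsilon_j^{q+1},\qquad\varepsilon_j^q,\qquad\varepsilon_j^q+\varepsilon_l^{q+1}-\varepsilon_l^q,
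\]
the last when $l<j$ lie in the same chain. So its absolute value is at most $2$. Also, $|v_j-v^q_j|\le u_j/T$ for all $j$, and $x+y-v^q=v^{T-q}$. Therefore
\[
p(z)\le p(v^q)+p(u)/T+2\cdot\mathbf 1,\qquad p(\bar z)\le p(v^{T-q})+p(u)/T+2\cdot\mathbf 1 .
\]

Put $t=q/T$ and $s=(1-t)\ell(x)+t\ell(y)$. By convexity, $L(v^q,s)\le(1+\eta s)b$. Since $Au/T\le b/n=2\eta b$, we obtain
\[
L(z,s+2)\le L(v^q,s)+Au/T\le\bigl(1+\eta(s+2)\bigr)b .
\]
Thus $\ell(z)\le\lceil s+2\rceil<s+3$. In the same way, $\ell(\bar z)<t\ell(x)+(1-t)\ell(y)+3$. Adding these two inequalities proves \eqref{eq:levels}, because levels are integers.

By \eqref{eq:levels}, the rules $\rho^{q,l}$ satisfy \eqref{eq:hyp1} with $h=\gamma^{-5}\pi$ and $H=\gamma^{-5}$. Let $\varphi$ be admissible, and put $G_l=|\varphi-E_l\varphi|$. The points $\rho^{q,l-1}(x,y)$ and $\rho^{q,l}(x,y)$ differ at most in coordinate $l$, so $E_l\varphi$ takes the same value at both. Hence
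\[
|\varphi(x)-\varphi(y)|\le\sum_{q=0}^{T-1}\sum_{l=1}^n\Bigl(G_l\bigl(\rho^{q,l-1}(x,y)\bigr)+G_l\bigl(\rho^{q,l}(x,y)\bigr)\Bigr).
\]
Lemma~\ref{lem:criterion} and the Cauchy--Schwarz inequality give
\[
\|\varphi\|^2\le8\gamma^{-5}T^2\Bigl(\sum_{l=1}^n\|G_l\|\Bigr)^2\le8\gamma^{-5}T^2n^2\,\cE(\varphi)=2^{13}n^6\Lambda^{10}\,\cE(\varphi).
\]
Observation~\ref{obs:median} completes the proof.
\end{proof}

\begin{theorem}
\label{thm:int}
Let $K$ be given by \eqref{eq:Kint}, with nonnegative integer data $A,b,u$ written in binary, and with a given chain partition. One can estimate $|K|$, and sample within distance $\epsilon$ of the uniform distribution on $K$, in time polynomial in the input size, $\Lambda$ and $1/\epsilon$. In particular, there is an FPRAS for $|K|$ when the columns of $A$ form a chain, or can be partitioned into a fixed number of chains.
\end{theorem}

\begin{proof}
The level of a point can be computed in polynomial time. As a function of one coordinate, it is nondecreasing and takes at most $2n^2+1$ values. Binary search finds the intervals on which it is constant, so a step of the heat-bath chain of $\pi$ takes polynomial time.

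We have $\pi(0)\ge1/\prod_j(u_j+1)$. By Lemma~\ref{lem:soft} and \eqref{eq:mix}, polynomially many steps from the origin produce a sample within any prescribed inverse-polynomial distance of $\pi$. Under $\pi$, the set $K$ has probability at least $1/2$, and the conditional distribution on $K$ is uniform. Repeating $O(\log(2/\epsilon))$ times and returning the first sample in $K$ gives the sampler. If there is no such sample, we return the origin.

To count, repeatedly replace one positive bound $u_j$ by $\lfloor u_j/2\rfloor$, until $u=0$. The number of stages is at most the encoding length of $u$, and every stage has the same chain partition. The number of solutions with $x_j=k$ is nonincreasing in $k$, so each stage retains at least half of the solutions. Apply Observation~\ref{obs:jvv} with unit weights and $\kappa=1/2$.
\end{proof}

The substitution $x\mapsto u-x$ gives the same theorem for covering constraints $Ax\ge b$.

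\section{Conclusion}

A total order on the columns makes any number of knapsack constraints tractable for sampling and approximate counting. For binary variables it also forces inverse-polynomial expansion of the convex hull. We have not determined the exact exponent of the relaxation time, which for a fixed number $w$ of chains lies between $w$ and $w+7$ in the worst case. Our method also leaves open the intersection of two totally-ordered sets with different orders, since an exchange rule reads the items in one order only. Finally, we do not know whether the counting algorithms can be made deterministic.

\end{document}
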